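# Agnostic Mixed Linear Regression with AM and EM: A Proof without Restricted Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic mixed linear regression, one fits $k$ linear functions to samples whose labels follow no generative model. Ghosh and Mazumdar (2024) showed that gradient alternating minimization (AM) and gradient expectation maximization (EM), when suitably initialized, contract towards the population loss minimizers up to an error floor. Their proofs rest on the moments, tails and empirical spectrum of a Gaussian vector restricted to a set.

We give a short proof of both guarantees that needs none of these facts. A gradient step on fresh samples requires curvature in only one direction, that of the current error, and this curvature follows from counting samples. We recover the same contraction rate, with a smaller error floor and fewer samples. The only result we import is the classical upper bound on the norm of a standard Gaussian matrix.

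## 1 Introduction

Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ be independent samples from a distribution $\mathcal D$, to which we wish to fit $k$ linear functions $x\mapsto\langle x,\theta_j\rangle$. Write $F_i(\theta)=(y_i-\langle x_i,\theta\rangle)^2$. The *min-loss* and the *soft-min loss* of the list $\theta_1,\dots,\theta_k$ on sample $i$ are

$$
\min_{j\in[k]}F_i(\theta_j)\qquad\text{and}\qquad \sum_{j=1}^k p_{ij}F_i(\theta_j),\quad\text{where}\quad p_{ij}=\frac{e^{-\beta F_i(\theta_j)}}{\sum_{l}e^{-\beta F_i(\theta_l)}},\quad\beta\ge0 .
$$

The agnostic setting of Pal et al. (2022) has no ground truth. The targets $\theta_1^*,\dots,\theta_k^*$ are instead the minimizers of the expected loss. Ghosh and Mazumdar (2024), henceforth GM, give one-step contraction theorems for gradient AM under the min-loss (their Theorem 2.1) and for gradient EM under the soft-min loss (their Theorem 3.1). This paper proves both theorems by one elementary argument.

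### 1.1 Setup and Geometric Parameters

Throughout, $d,k\ge2$ and $x_i\sim\mathcal N(0,I_d)$. Let $S_j^*$ be the set of pairs $(x,y)$ on which $\theta_j^*$ has strictly smaller squared error than every other $\theta_l^*$. We assume $\Pr_{\mathcal D}(S_j^*)\ge\pi_{\min}>0$ for all $j$. These sets are disjoint, so $\pi_{\min}\le1/k\le1/2$.

We study one iteration on a fresh batch of $n$ samples ($n'$ in GM). The current iterate $\theta_1,\dots,\theta_k$ is independent of the batch, so we treat it as fixed. Put

$$
R=\max_j\|\theta_j^*\|,\qquad r=c_{\mathsf{ini}}R,
$$

where $c_{\mathsf{ini}}>0$ is the initialization parameter. GM assume $\|\theta_j-\theta_j^*\|\le c_{\mathsf{ini}}\|\theta_j^*\|$. We need only the consequence $\|\theta_j-\theta_j^*\|\le r$.

Fix a *misspecification* $\lambda\ge0$, a *separation* $\Delta\ge0$ and a label bound $b$. Call the batch *admissible* if every sample lies in some $S_l^*$ and satisfies

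$$
|y_i-\langle x_i,\theta_l^*\rangle|\le\lambda,\qquad |y_i-\langle x_i,\theta_j^*\rangle|\ge\Delta\ \text{ for } j\ne l,\qquad |y_i|\le b. \tag{1}
$$

These are the conditions that GM place on the samples. When $\Delta>\lambda$ they cannot hold almost surely, since they fail for very small $\|x_i\|$. We therefore bound the probability that the batch is admissible and the conclusion fails. This covers the almost sure reading of (1) without relying on it, and it involves no conditioning on (1).

Both algorithms take a step of the form

$$
\theta_j^+=\theta_j-\frac{\gamma}{n}\sum_{i=1}^n w_{ij}\nabla F_i(\theta_j),\qquad w_{ij}\in[0,1]. \tag{2}
$$

Let $H_j=\frac1n\sum_i w_{ij}x_ix_i^\top$. Call the step size $\gamma>0$ *stable* if $2\gamma\|H_j\|\le1$ for all $j$. GM use a condition of this kind without stating it (Remark 2.3).

### 1.2 Summary of Contributions

The main step in GM is the bound $\sigma_{\min}(H_j)\gtrsim\pi_{\min}^3$, with an extra factor for the weights in the case of EM. To obtain it and to control the error terms, they condition the covariates on $S_j^*$. They then import estimates on the mean, second moment, sub-Gaussian norm, empirical covariance and Euclidean norm of the conditioned vector.

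We remove this step. With $\delta=\theta_j-\theta_j^*$, a stable step size gives

$$
\|(I-2\gamma H_j)\delta\|^2\le\|\delta\|^2-\frac{2\gamma}{n}\sum_i w_{ij}\langle x_i,\delta\rangle^2 .
$$

Since $\delta$ is fixed, $\langle x_i,\delta\rangle$ is a scalar Gaussian. The slab $|\langle x,\delta\rangle|<\pi_{\min}\|\delta\|/2$ is too thin to hold half the mass of $S_j^*$. So order $\pi_{\min}n$ samples each contribute order $\pi_{\min}^2\|\delta\|^2$ to the sum, which gives the rate $\pi_{\min}^3$.

The spectral bound is not reproved in another form. Indeed, our AM theorem applies when $n=d$, where $H_j$ is singular as soon as one sample is assigned elsewhere. The argument also removes the factor $\sqrt{d\log d\log(1/\pi_{\min})}$ from the misspecification term of the error floor.

### 1.3 Related works

Under a generative model, AM was analyzed with resampling by Yi et al. (2014, 2016), and EM and gradient EM by Balakrishnan et al. (2017). Pal et al. (2022) treated gradient AM in the agnostic setting, with an initialization radius of order $1/\sqrt d$. GM removed this dependence on $d$, using restricted Gaussian estimates from Ghosh et al. (2019) and Yi et al. (2016).

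The closest later work is Ghosh (2026), which analyzes agnostic gradient EM by expanding the squared error, as we do. There the curvature comes from assuming that the loss of each sample is strongly convex. The loss $F_i$ has a Hessian of rank one, so that result does not cover either theorem considered here.

Our ingredients are standard. Expanding the square is the usual analysis of gradient descent; compare the regularity condition of Candès et al. (2015). The counting step is the small-ball argument of Koltchinskii and Mendelson (2015), in the easy case of a single direction. Small-ball conditions also appear in Ghosh et al. (2019). Absorbing wrongly assigned samples through a truncated second moment is familiar from phase retrieval (Zhang et al., 2016). Our bound on the exceptional samples in AM and our estimate of the EM weights follow GM. Our contribution is to show that these scalar arguments suffice for both theorems.

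### 1.4 Organization

Sections 2 and 3 state the guarantees for AM and EM and check that they imply those of GM. Section 4 states two lemmas and outlines their use, and Section 5 concludes. The appendices contain the complete proofs.

### 1.5 Notation

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean and operator norms. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$, and $g$ is a standard normal variable. Universal positive constants are denoted by $c,C,C_1,\dots$. We abbreviate $L=d\log d\log(1/\pi_{\min})$, so that $L\ge d(\log 2)^2$.

## 2 AM Algorithm for Min-Loss

### 2.1 Gradient AM Algorithm

Gradient AM assigns each sample to the line that currently fits it best. It is the update (2) with

$$
w_{ij}=\mathbf 1\{F_i(\theta_j)<F_i(\theta_l)\text{ for all }l\ne j\}.
$$

GM reserve two batches per iteration. In the update that they analyze, however, each gradient is weighted according to the residuals of its own sample. This is (2), and one batch suffices for it.

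### 2.2 Theoretical Guarantees

**Theorem 2.1 (Gradient AM).** *Suppose that $n\ge d$, that $\|\theta_j-\theta_j^*\|\le r$ for all $j$, and that*

$$
\Delta-\lambda\ge32\,r\sqrt{\log(1/\pi_{\min})}.
$$

*Put $P_e=4\exp\big(-(\Delta-\lambda)^2/(4r^2)\big)$. With probability at least*

$$
1-3k\,e^{-\pi_{\min}^3n/4096}-e^{-P_en}-ne^{-d/2},
$$

*the following holds. Every $\gamma\in(0,1/18]$ is stable, and if the batch is admissible and $\gamma$ is any stable step size, then for all $j\in[k]$,*

$$
\|\theta_j^+-\theta_j^*\|\le\Big(1-\frac{\gamma\pi_{\min}^3}{32}\Big)\|\theta_j-\theta_j^*\|+6\gamma\lambda+6\gamma kP_e\big(3d\|\theta_j^*\|+b\sqrt d\big).
$$

The proof is in Appendix A.

**Remark 2.2 (Comparison with GM).** GM assume $n\ge Cd\log(1/\pi_{\min})/\pi_{\min}^3$, and their separation condition is ours with an additional positive term. They obtain the factor $1-c\gamma\pi_{\min}^3$ and the floor

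$$
C\gamma\lambda\sqrt L+C_1\gamma(k-1)P_e\big(L\|\theta_j^*\|+Cb\sqrt L\big),
$$

which they write for $j=1$. Their failure probability is $C_1e^{-C_2\pi_{\min}^4n}+c_1e^{-P_en}+n/\mathsf{poly}(d)$.

Theorem 2.1 implies this statement. For the floor, use $d\le CL$ and $k\le2(k-1)$. For the probability, their sample size gives $k\le1/\pi_{\min}\le e^{\pi_{\min}^3n/8192}$, and $e^{-d/2}$ decays faster than any inverse polynomial.

**Remark 2.3 (Step size).** The theorems of GM display no upper bound on $\gamma$, but one is necessary. Their proofs pass from a lower bound on $\sigma_{\min}(H_j)$ to $\|I-2\gamma H_j\|<1$, which requires $\gamma\|H_j\|<1$. Above that threshold, gradient descent can diverge even for a single noiseless line. Stability is this requirement up to a factor of two.

**Remark 2.4 (Probability of error $P_e$).** Our $P_e$ is the upper bound stated in GM's theorem, including the constant in the exponent. Their appendix also uses the symbol for the actual error probability, whose largest value is

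$$
p=\max_{j\ne l}\Pr\big(F_i(\theta_j)<F_i(\theta_l)\mid (x_i,y_i)\in S_l^*\big).
$$

Our proof uses $P_e$ only through the inequality $\Pr(i\in B)\le kP_e/4$, for a certain set $B$ of misassigned samples. A sample is misassigned with probability at most $(k-1)p$. Hence Theorem 2.1 also holds with $4p$ in place of $P_e$, or with any number larger than either.

## 3 EM Algorithm for Soft-Min Loss

### 3.1 Gradient EM Algorithm

Gradient EM is the update (2) with $w_{ij}=p_{ij}$. The analysis of GM takes $\beta=1$. We allow any $\beta\ge0$.

### 3.2 Theoretical Guarantees

**Theorem 3.1 (Gradient EM).** *Suppose that $n\ge d$, that $\|\theta_j-\theta_j^*\|\le r$ for all $j$, and that $r\sqrt{\log(1/\pi_{\min})}\le\lambda$. Put*

$$
\eta'=e^{-\beta((\Delta-2\lambda)^2-13\lambda^2)},\qquad 1-\eta=\frac1{1+(k-1)\eta'} .
$$

*With probability at least $1-2ke^{-\pi_{\min}n/16}-ne^{-\lambda^2/r^2}$, the following holds. Every $\gamma\in(0,1/18]$ is stable, and if the batch is admissible and $\gamma$ is any stable step size, then for all $j\in[k]$,*

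$$
\|\theta_j^+-\theta_j^*\|\le\Big(1-\frac{\gamma(1-\eta)\pi_{\min}^3}{16}\Big)\|\theta_j-\theta_j^*\|+6\gamma\lambda+6\gamma\eta'\min\big\{6R\sqrt d,\ b+3\|\theta_j^*\|\big\}.
$$

The proof is in Appendix B.

**Remark 3.2 (Comparison with GM).** GM state their theorem in terms of $\|\theta_1^*\|$. Their Lemma B.1 needs the initialization condition for every component, so we take the first component to have the largest norm, $R$. The condition on $r$ is then theirs.

For $\beta=1$, our $\eta'$ is theirs with $C=2$ and $C_2=13$. Their $1-\eta$ equals $1/(e^{13\lambda^2}+(k-1)\eta')$, which is at most ours. Their floor is

$$
C\gamma\lambda\sqrt L+C_1\gamma\eta'(b+\sqrt L)^2(1+c_{\mathsf{ini}})R,
$$

which dominates ours. Under their sample size, our failure probability is at most $2e^{-c\pi_{\min}n}+ne^{-\lambda^2/r^2}$, which is within their bound. Thus Theorem 3.1 implies their theorem.

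## 4 Proof Sketches

Put $m_i=\max_l|\langle x_i,\theta_l-\theta_l^*\rangle|$. For a fixed component $j$, we drop the index and write

$$
\delta=\theta_j-\theta_j^*,\qquad w_i=w_{ij},\qquad u_i=\langle x_i,\delta\rangle,\qquad \xi_i=y_i-\langle x_i,\theta_j^*\rangle .
$$

The update (2) becomes

$$
\theta_j^+-\theta_j^*=\delta-\frac{2\gamma}{n}\sum_i w_i(u_i-\xi_i)x_i. \tag{3}
$$

Both theorems follow from two lemmas, proved in Appendix C. The first is deterministic. It lets us charge a part $\zeta_i$ of each residual $\xi_i$ to the contraction, and the rest to the error floor.

**Lemma 4.1 (One step).** *Let $\gamma$ be stable. If $a\ge0$ and $\zeta_1,\dots,\zeta_n\in\mathbb R$ satisfy $\frac1n\sum_i w_i(u_i^2-\zeta_i^2)\ge a\|\delta\|^2$, then*

$$
\|\theta_j^+-\theta_j^*\|\le(1-\gamma a)\|\delta\|+\frac{2\gamma}{n}\Big\|\sum_i w_i(\xi_i-\zeta_i)x_i\Big\| .
$$

**Lemma 4.2 (Counting).** *Let $h\in(0,\infty]$ satisfy $\Pr(m_i\ge h)\le\pi_{\min}/10$, and let $G=\{i:(x_i,y_i)\in S_j^*,\ m_i<h\}$. With probability at least $1-e^{-\pi_{\min}n/16}$,*

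$$
\frac1n\sum_{i\in G}u_i^2\ge\frac{\pi_{\min}^3}{16}\|\delta\|^2 .
$$

We use three standard bounds. First, $\Pr(|g|\ge t)\le e^{-t^2/2}$ for $t\ge0$, and hence

$$
\Pr(m_i\ge h)\le ke^{-h^2/(2r^2)} . \tag{4}
$$

Second, for i.i.d. $Z_i$ and real $t$, Markov's inequality and $z\le e^{z-1}$ give

$$
\Pr\Big(\sum_{i=1}^n Z_i\ge nt\Big)\le\exp\big(n(\mathbb Ee^{Z_1}-1-t)\big). \tag{5}
$$

Third, an $N\times d$ matrix of independent standard normal entries has norm greater than $\sqrt N+\sqrt d+t$ with probability at most $e^{-t^2/2}$, for $t\ge0$ (Davidson and Szarek, 2001, Theorem II.13). The cases $N=n\ge d$ and $N=1$ give

$$
\Pr(\|X\|>3\sqrt n)\le e^{-n/2},\qquad\Pr(\|x_i\|>3\sqrt d)\le e^{-d/2}. \tag{6}
$$

If $\|X\|\le3\sqrt n$, then $\|H_j\|\le\|X\|^2/n\le9$. This proves the stability assertion in both theorems.

### 4.1 Gradient AM (Theorem 2.1)

A sample from $S_l^*$ is assigned to $j\ne l$ only if the prediction errors of $\theta_l$ and $\theta_j$ together bridge the gap $\Delta-\lambda$. Samples on which $\theta_l$ supplies more than three quarters of the gap are rare, and they produce the $P_e$ term. On the other misassigned samples, $|u_i|$ is at least a quarter of the gap, and we absorb their excess residual through $\zeta_i$.

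This uneven split is needed only to match GM's constant in $P_e$. An even split allows $\zeta=0$, but (4) then gives $8r^2$ in place of $4r^2$.

### 4.2 Gradient EM (Theorem 3.1)

Here all prediction errors are below $2\lambda$ with high probability. Each sample then gives weight at least $1-\eta$ to its own component and at most $\eta'$ to any other. The two lemmas apply with $\zeta=0$ and $h=\infty$.

## 5 Conclusion and Open Problems

The contraction of gradient AM and gradient EM in the agnostic setting follows from a count in one direction, with no analysis of restricted Gaussians. The argument depends on resampling, which makes that direction independent of the data. Is there an equally short proof when one batch is reused in every iteration? It would also be useful to let the conditions (1) fail on a small fraction of the samples, since they are restrictive for large Gaussian batches.

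## A Proof of Theorem 2.1

Put $D=\Delta-\lambda$. Call sample $i$ *misassigned* if it lies in $S_l^*$ and $w_{ij}=1$ for some $j\ne l$. Let $B$ be the set of misassigned samples with $m_i>3D/4$.

**The good event.** We require the following four properties.

(a) *$\|X\|\le3\sqrt n$ and $\max_i\|x_i\|\le3\sqrt d$.* By (6), this fails with probability at most $e^{-n/2}+ne^{-d/2}$.

(b) *The conclusion of Lemma 4.2 holds with $h=D/2$ for every $j$.* The lemma applies, because (4) gives $\Pr(m_i\ge D/2)\le k\pi_{\min}^{128}\le\pi_{\min}/10$. The failure probability is at most $ke^{-\pi_{\min}n/16}$.

(c) *$|B|\le kP_en$.* By (4), $\Pr(i\in B)\le ke^{-9D^2/(32r^2)}\le kP_e/4$. Apply (5) with $Z_i=\mathbf 1\{i\in B\}$ and $t=kP_e$. Since $(e-1)/4<1/2$, the failure probability is at most $e^{-kP_en/2}\le e^{-P_en}$.

(d) *For every $j$, $\frac1n\sum_iu_i^2\,\mathbf 1\{|u_i|\ge D/4\}\le2^{-9}\pi_{\min}^3\|\delta\|^2$.* This is trivial if $\delta=0$. Otherwise $g_i=u_i/\|\delta\|$ is standard normal, and $|u_i|\ge D/4$ implies $|g_i|\ge s:=8\sqrt{\log(1/\pi_{\min})}$. For $Z_i=\frac14g_i^2\,\mathbf 1\{|g_i|\ge s\}$ we have

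$$
\mathbb Ee^{Z_i}-1\le\mathbb E\big[e^{g^2/4}\mathbf 1\{|g|\ge s\}\big]=\sqrt2\,\Pr\big(|g|\ge s/\sqrt2\big)\le\sqrt2\,\pi_{\min}^{16}\le2^{-12}\pi_{\min}^3 .
$$

By (5) with $t=2^{-11}\pi_{\min}^3$ and a union bound over $j$, the failure probability is at most $ke^{-\pi_{\min}^3n/4096}$.

These probabilities sum to at most the failure probability in the theorem. From now on, assume (a)–(d), admissibility and stability, and fix $j$.

**Splitting the residuals.** We claim that every $i\notin B$ with $w_i=1$ satisfies

$$
|\xi_i|\le\lambda+4|u_i|\,\mathbf 1\{|u_i|\ge D/4\}. \tag{7}
$$

If the sample lies in $S_j^*$, this follows from (1). Otherwise it lies in $S_l^*$ for some $l\ne j$, and $m_i\le3D/4$ because $i\notin B$. Since $\theta_j$ fits it better than $\theta_l$,

$$
\lambda+D\le|\xi_i|\le|u_i|+|y_i-\langle x_i,\theta_j\rangle|\le|u_i|+|y_i-\langle x_i,\theta_l\rangle|\le|u_i|+\lambda+\tfrac34D .
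$$

Comparing the two ends gives $|u_i|\ge D/4$. The right end is therefore at most $\lambda+4|u_i|$, which proves (7).

For these $i$, (7) lets us choose $\zeta_i$ with

$$
|\zeta_i|\le4|u_i|\,\mathbf 1\{|u_i|\ge D/4\},\qquad|\xi_i-\zeta_i|\le\lambda .
$$

Set $\zeta_i=0$ for all other $i$.

**Contraction.** A sample in $S_j^*$ with $m_i<D/2$ has absolute residual below $\lambda+D/2$ at $\theta_j$, and above $\Delta-D/2=\lambda+D/2$ at every other $\theta_l$. Hence $w_i=1$ on $G$. By (b) and (d),

$$
\frac1n\sum_iw_i(u_i^2-\zeta_i^2)\ge\Big(\frac1{16}-\frac{16}{2^9}\Big)\pi_{\min}^3\|\delta\|^2=\frac{\pi_{\min}^3}{32}\|\delta\|^2 .
$$

So Lemma 4.1 applies with $a=\pi_{\min}^3/32$.

**Error floor.** Outside $B$ we have $|w_i(\xi_i-\zeta_i)|\le\lambda$. On $B$ we have $\zeta_i=0$ and $|\xi_i|\le b+3\sqrt d\,\|\theta_j^*\|$. By (a) and (c),

$$
\begin{aligned}
\frac{2\gamma}{n}\Big\|\sum_iw_i(\xi_i-\zeta_i)x_i\Big\|
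&\le\frac{2\gamma}{n}\Big(\|X\|\,\lambda\sqrt n+|B|\cdot3\sqrt d\,\big(b+3\sqrt d\,\|\theta_j^*\|\big)\Big)\\
&\le6\gamma\lambda+6\gamma kP_e\big(3d\|\theta_j^*\|+b\sqrt d\big).\qquad\square
\end{aligned}
$$

## B Proof of Theorem 3.1

**The good event.** We require that $\|X\|\le3\sqrt n$, that the conclusion of Lemma 4.2 holds with $h=\infty$ for every $j$, and that $m_i<2\lambda$ for every $i$. By (6), Lemma 4.2 and (4), this fails with probability at most

$$
e^{-n/2}+ke^{-\pi_{\min}n/16}+nke^{-2\lambda^2/r^2}.
$$

This is within the stated bound, since $k\le1/\pi_{\min}\le e^{\lambda^2/r^2}$. Assume this event, admissibility and stability.

**Contraction.** For a sample in $S_l^*$ and any $j\ne l$, (1) gives

$$
F_i(\theta_l)\le9\lambda^2,\qquad F_i(\theta_j)\ge\max\{\Delta-2\lambda,0\}^2\ge(\Delta-2\lambda)^2-4\lambda^2 .
$$

Hence $p_{ij}\le\eta'p_{il}\le\eta'$. The weights of a sample sum to one, so also $p_{il}\ge1-\eta$.

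Now fix $j$. We have $w_i\ge1-\eta$ on $G$, so Lemma 4.1 applies with $\zeta=0$ and $a=(1-\eta)\pi_{\min}^3/16$.

**Error floor.** Let $z\in\mathbb R^n$ have entries $z_i=w_i\xi_i$. The remaining term in Lemma 4.1 is $\frac{2\gamma}{n}\|X^\top z\|\le6\gamma\|z\|/\sqrt n$.

On $S_j^*$ we have $|z_i|\le\lambda$. On $S_l^*$ with $l\ne j$, we have $w_i\le\min\{1,\eta'\}$, and $|\xi_i|$ is bounded both by $\lambda+|\langle x_i,\theta_l^*-\theta_j^*\rangle|$ and by $b+|\langle x_i,\theta_j^*\rangle|$. Thus, for every $i$,

$$
|z_i|\le\lambda+\eta'\min\big\{2R\|x_i\|,\ b+|\langle x_i,\theta_j^*\rangle|\big\}.
$$

Since $\sum_i\|x_i\|^2\le d\|X\|^2\le9dn$ and $\|X\theta_j^*\|\le3\sqrt n\,\|\theta_j^*\|$, the triangle inequality gives

$$
\|z\|/\sqrt n\le\lambda+\eta'\min\big\{6R\sqrt d,\ b+3\|\theta_j^*\|\big\}.\qquad\square
$$

## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 4.1

Let $v=\frac1n\sum_iw_i(u_i-\zeta_i)x_i$. For any unit vector $q$, the Cauchy–Schwarz inequality gives

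$$
\langle v,q\rangle^2\le(q^\top H_jq)\cdot\frac1n\sum_iw_i(u_i-\zeta_i)^2 .
$$

By stability, $2\gamma\|v\|^2\le\frac1n\sum_iw_i(u_i-\zeta_i)^2$. Expanding the square,

$$
\begin{aligned}
\|\delta-2\gamma v\|^2&\le\|\delta\|^2-\frac{2\gamma}{n}\sum_iw_i\big[2u_i(u_i-\zeta_i)-(u_i-\zeta_i)^2\big]\\
&=\|\delta\|^2-\frac{2\gamma}{n}\sum_iw_i(u_i^2-\zeta_i^2)\ \le\ (1-2\gamma a)\|\delta\|^2 .
\end{aligned}
$$

Therefore $\|\delta-2\gamma v\|\le(1-\gamma a)\|\delta\|$. By (3),

$$
\theta_j^+-\theta_j^*=(\delta-2\gamma v)+\frac{2\gamma}{n}\sum_iw_i(\xi_i-\zeta_i)x_i,
$$

and the triangle inequality finishes the proof. $\square$

### C.2 Proof of Lemma 4.2

We may assume $\delta\ne0$. Call $i$ *useful* if $i\in G$ and $|u_i|\ge\pi_{\min}\|\delta\|/2$. The standard normal density is below $0.4$, so $\Pr(|u_i|<\pi_{\min}\|\delta\|/2)\le0.4\,\pi_{\min}$. Each sample is therefore useful, independently of the others, with probability at least

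$$
\pi_{\min}-0.1\,\pi_{\min}-0.4\,\pi_{\min}=\pi_{\min}/2 .
$$

Apply (5) with $Z_i=-\mathbf 1\{i\text{ is useful}\}$ and $t=-\pi_{\min}/4$. Since $\frac14-\frac12(1-e^{-1})<-\frac1{16}$, there are more than $\pi_{\min}n/4$ useful samples with probability at least $1-e^{-\pi_{\min}n/16}$. Each of them contributes at least $\pi_{\min}^2\|\delta\|^2/4$ to $\sum_{i\in G}u_i^2$. $\square$
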